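# Compositionality in Modal Input/Output Conformance Testing: Counterexamples and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luthmann, Mennicke and Lochau state that their conformance relation modal-irioco is preserved by parallel composition whenever the specifications are compatible and the implementations are strongly must-input-enabled. We show that this is false, even for components without common actions. Their theorems on hiding and on decomposition fail as well. We then give a short, self-contained proof of a corrected compositionality theorem with two additional hypotheses. First, on specified traces, an implementation signals a possible refusal only where its specification forces one. Second, no trace that survives pruning leads the specifications to a communication mismatch, even when extended by outputs. Both conformance clauses then hold for the composition, although the composed implementation need not be input-enabled. Neither hypothesis can be dropped.

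## 1 Introduction

Model-based testing compares the observable behavior of an implementation with a specification. For systems built from components, one would like to test each component separately and infer that the whole system conforms. Tretmans' relation **ioco** [13] permits this for input-enabled specifications, but not in general [3].

Luthmann, Mennicke and Lochau [8] extend **ioco** by optional transitions and explicit input refusals. Their models are called IR-MIA, and their relation is called **modal-irioco**, written $\mathbf{mioco}$ below. Their main theorem concerns a parallel operator $\parallel$ that prunes communication errors.

**Claim C** ([8, Theorem 5]). *If $i_1,i_2$ are strongly must-input-enabled, $s_1,s_2$ are compatible, and $i_k\ \mathbf{mioco}\ s_k$ for $k=1,2$, then $i_1\parallel i_2\ \mathbf{mioco}\ s_1\parallel s_2$.*

We do not give a simpler proof of Claim C at full strength, because the claim is false. It fails for two independent reasons.

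- A refusal by one component stops the whole system. A refusal that is permitted locally can therefore suppress an output that the other component must produce.
- Pruning does not remove every trace on which the specifications fail to communicate.

Our results are as follows.

- One example, with at most two non-failure states per automaton, refutes both Claim C and its variant with hiding (Theorem 1).
- Both clauses of **modal-irioco** are preserved if, in addition to the hypotheses of Claim C, the implementations are *strict* about refusals and the specifications are *safely compatible* (Theorem 2). Neither addition can be dropped.
- Under the hypotheses that Claim C places on one component, strictness is equivalent to conformance in one fixed context. Here we assume that the implementation has no unreachable non-failure states, and that it or its specification has no optional inputs (Theorem 3).
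- The decompositionality theorem of [8] is false (Theorem 4).

The proof of Theorem 2 adapts the projection argument known from [3, 6]. After a relevant trace, either both compositions have failed, or their state sets are Cartesian products. The observations of a product depend monotonically on those of its factors, which gives both clauses at once.

Sect. 2 recalls the model, and Sect. 3 introduces strictness. Sect. 4 treats compositionality, and Sect. 5 treats decompositionality. Sect. 6 discusses earlier work, and Sect. 7 concludes. The proofs are in Appendix A. They use the definitions of [8] but no result from the literature.

## 2 Preliminaries

**Definition 1 (IR-MIA [8]).** An *IR-MIA* has finitely many states, among them a *failure state* $\Phi$. The other states are called *live*, and one of them is initial. Its finite alphabet $A$ is the disjoint union of inputs $I$ and outputs $O$. It has must-transitions $\to_\Box$ and may-transitions $\to_\Diamond$, labeled by $A\cup\{\tau\}$, such that:

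1. every must-transition is a may-transition;
2. no transition leaves $\Phi$, and only must-transitions labeled by inputs enter it;
3. if $p\xrightarrow{a}_\Box\Phi$, then $p$ has no other $a$-transition. In this case $p$ *refuses* $a$.

Must-transitions are *mandatory*, and the remaining may-transitions are *optional*. As in [8], infinite $\tau$-paths are excluded. In examples we mark inputs by $?$ and outputs by $!$. The letter $\gamma$ ranges over $\{\Diamond,\Box\}$.

An IR-MIA is *strongly must-input-enabled* if every live state has a must-transition for every input. It is *deterministic* if it is $\tau$-free and each state has at most one may-transition per action.

**Definition 2 (Observations [8, 10]).**

- A live state is *may-quiescent* if it has no must-transition labeled by $O\cup\{\tau\}$. It is *must-quiescent* if it has no such may-transition.
- A state is *may-failure* if it is $\Phi$ or the target of an optional input transition. Only $\Phi$ is *must-failure*.
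- $\mathit{Out}_\gamma(p)$ contains the outputs $o$ with $p\xrightarrow{o}_\gamma$. It also contains $\delta$ if $p$ is quiescent in modality $\gamma$, and $\varphi$ if $p$ is a failure in modality $\gamma$. For sets of states we take unions.

Add a $\delta$-loop at every may-quiescent state and a $\varphi$-loop at every may-failure state. For $\sigma\in(A\cup\{\delta,\varphi\})^*$, let $P[\sigma]$ be the set of states that $P$ reaches from its initial state by may-transitions and these loops while spelling $\sigma$, with $\tau$ invisible. This is $P\ \mathbf{after}_\Diamond\ \sigma$ in [8]. We call $\sigma$ a *trace* of $P$ if $P[\sigma]\ne\emptyset$.

## 3 Modal Input/Output Conformance with Strict Refusals

**Definition 3 (modal-irioco [8]).** Let $i$ and $s$ have the same inputs and outputs. Then $i\ \mathbf{mioco}\ s$ if, for every common trace $\sigma$ of $i$ and $s$,

1. $\mathit{Out}_\Diamond(i[\sigma])\subseteq \mathit{Out}_\Diamond(s[\sigma])$, and
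2. $\mathit{Out}_\Box(s[\sigma])\subseteq \mathit{Out}_\Box(i[\sigma])$.

In [8], Clause 1 ranges over the traces of $s$ and Clause 2 over those of $i$. This is equivalent, since the left-hand side is empty on each additional trace.

The relation in [8] is moreover declared only for *weakly may-input-enabled* $i$: every live state must have a may-transition for every input, possibly after $\tau$-steps. Pruning can destroy this property. We therefore let $\mathbf{mioco}$ denote the two clauses and state input-enabledness separately. Our refutations do not depend on this convention, as all implementations in them, including the composed ones, are input-enabled.

Definition 3 allows an implementation to refuse an input after which the specification may continue. Our first additional hypothesis excludes this.

**Definition 4 (Strictness).** The IR-MIA $i$ is *strict* for $s$ if, for every $\varphi$-free common trace $\rho$,
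$$\varphi\in \mathit{Out}_\Diamond(i[\rho])\quad\text{implies}\quad s[\rho]=\{\Phi\}.$$

Strictness concerns one component at a time and places no restriction on unspecified traces. An implementation with neither refusals nor optional inputs is strict for every specification.

**Lemma 1.** *Let $i\ \mathbf{mioco}\ s$, let $i$ be strict for $s$, and let $\rho$ be a $\varphi$-free common trace. Then either $i[\rho]=s[\rho]=\{\Phi\}$, or both sets consist of live states and no state of $i[\rho]$ is may-failure.*

## 4 Compositionality

Two IR-MIA $P_1,P_2$ are *composable* if $O_1\cap O_2=\emptyset$. Their composition has outputs $O=O_1\cup O_2$ and inputs $I=(I_1\cup I_2)\setminus O$. By a *pair* we mean a pair of live states.

**Definition 5 (Parallel Composition [8, Defs. 9–11]).** The *product* has the pairs and $\Phi$ as states. Its transitions are given by the following rules, where a target with a failed component is replaced by $\Phi$.

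| Rule | Transition | Condition |
|---|---|---|
| 1 | $(p_1,p_2)\xrightarrow{\alpha}_\gamma(p_1',p_2)$ | $p_1\xrightarrow{\alpha}_\gamma p_1'$ and $\alpha\notin A_2$ |
| 2 | $(p_1,p_2)\xrightarrow{\alpha}_\gamma(p_1,p_2')$ | $p_2\xrightarrow{\alpha}_\gamma p_2'$ and $\alpha\notin A_1$ |
| 3 | $(p_1,p_2)\xrightarrow{a}_\gamma(p_1',p_2')$ | $a\in A_1\cap A_2$ and $p_k\xrightarrow{a}_\gamma p_k'$ for both $k$ |
| 4, 5 | $(p_1,p_2)\xrightarrow{a}_\gamma\Phi$ | $a\in I_1\cap I_2$ and $p_k\xrightarrow{a}_\gamma$ for exactly one $k$ |

A pair is a *new error* if one side may output a common action which the other side refuses, or for which the other side has no must-transition. A pair is *illegal* if it reaches a new error by zero or more must-transitions labeled by $O\cup\{\tau\}$. Otherwise it is *legal*.

The *composition* $P_1\parallel P_2$ results from pruning the product. A pair with an input transition labeled $a$ into an illegal pair loses all its $a$-transitions. Illegal and unreachable pairs are deleted with their incident transitions. The automata are *compatible* if the initial pair is legal. If it is not, it is replaced by a state without transitions.

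The printed side conditions of Rules 4 and 5 in [8] also admit an action that is an output of one side. This would create output transitions into $\Phi$, contrary to Definition 1. We follow the explanation accompanying the rules, which speaks of common inputs. The next theorem is independent of this reading.

Composition *with hiding* [8, Def. 12] requires disjoint input sets and labels the transitions of Rule 3 by $\tau$. Theorem 6 of [8] asserts Claim C for this operator, provided that the specifications are also strongly must-input-enabled and refuse no output of each other.

**Theorem 1 (Failure of Compositionality).** *There are strongly must-input-enabled IR-MIA $i_1,s_1,i_2,s_2$ with $A_1\cap A_2=\emptyset$ and $i_k\ \mathbf{mioco}\ s_k$ for $k=1,2$, for which $i_1\parallel i_2\ \mathbf{mioco}\ s_1\parallel s_2$ fails. Hence Theorems 5 and 6 of [8] are false.*

In the example, one implementation refuses an input while the other owes an output. The proof in [8] passes from a mandatory output of one component to a mandatory output of the composed implementation. That step overlooks that the other component may have failed.

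Strictness alone does not repair Claim C.

**Example 1.** Let $s_2$ have the single action $?a$, one live state $q$, and no transitions. Let $i_2$ add a mandatory $?a$-loop. The common traces are the words $\delta^n$, so $i_2\ \mathbf{mioco}\ s_2$. Take $i_1=s_1$ to be one of the following automata, with initial state $p_0$ and only the actions mentioned.

1. *A common input.* The state $p_0$ has a mandatory $?a$-loop. After $a$, the composed specification is in $\Phi$ by Rule 4, whereas the composed implementation shows $\delta$.
2. *An optional output.* An optional $!x$ leads from $p_0$ to $p_1$, which has a mandatory $!a$-loop. For the specifications, $(p_1,q)$ is a new error and $(p_0,q)$ is legal. Pruning deletes $x$, but the composed implementation may still output it.
3. *Nondeterminism.* There are mandatory $?b$-transitions $p_0\to p_0$, $p_0\to p_1$, $p_1\to p_2$ and $p_2\to p_2$, and a mandatory $!a$-loop at $p_2$. For the specifications, pruning deletes $(p_2,q)$. The trace $bb$ survives and permits only $\delta$. The composed implementation may output $a$ after $bb$.

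In each case the hypotheses of Claim C hold and both implementations are strict, but the compositions violate Clause 1.

Our second hypothesis excludes all three cases. For a word $\sigma$ over $A_1\cup A_2\cup\{\delta\}$, let $\sigma_k$ be its projection to $A_k\cup\{\delta\}$. For $P=P_1\parallel P_2$, put
$$P\langle\sigma\rangle=(P_1[\sigma_1]\setminus\{\Phi\})\times(P_2[\sigma_2]\setminus\{\Phi\}).$$
This set is computed from the components, without pruning.

**Definition 6 (Safe Compatibility).** A *mismatch* is a new error or a pair at which Rule 4 or 5 applies. A $\varphi$-free word $\sigma$ is *safe* for $(P_1,P_2)$ if $P\langle\sigma' w\rangle$ contains no mismatch for any prefix $\sigma'$ of $\sigma$ and any $w\in O^*$. Composable IR-MIA $s_1,s_2$ are *safely compatible* if every $\varphi$-free trace of $s_1\parallel s_2$ is safe for $(s_1,s_2)$.

This condition involves only the specifications. It is a variant of mutual acceptance [6], imposed on the traces that survive pruning.

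**Theorem 2 (Compositionality of Strict modal-irioco).** *Let $s_1,s_2$ be safely compatible. For $k=1,2$, let $i_k$ be strongly must-input-enabled and strict for $s_k$, with $i_k\ \mathbf{mioco}\ s_k$. Then $i_1,i_2$ are compatible,*
$$i_1\parallel i_2\ \mathbf{mioco}\ s_1\parallel s_2,$$
*and $i_1\parallel i_2$ is strict for $s_1\parallel s_2$. If, moreover, no state of either implementation refuses an output of the other, then $i_1\parallel i_2$ is strongly must-input-enabled.*

The example for Theorem 1 satisfies every hypothesis except strictness. The cases of Example 1 satisfy every hypothesis except safe compatibility.

The last assertion also needs its extra condition. Let $s_1$ be a mandatory $?a$-loop that leaves $?b$ unspecified. Let $i_1$ add a mandatory $?b$ into a state that refuses both inputs, and let $i_2=s_2$ be a mandatory $!a$-loop. Then pruning removes $b$ from $i_1\parallel i_2$.

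For two classes of specifications, no new assumption on the implementations is needed.

**Corollary 1.** *Claim C holds, with $\mathbf{mioco}$ as in Definition 3, if $s_1,s_2$ have no optional inputs and satisfy one of the following conditions.*

1. *They are strongly must-input-enabled and have no refusals.*
2. *They are deterministic, they have no common input, and no optional output of their product leads from a legal to an illegal pair.*

We next show that strictness is often forced. Take fresh actions $b$ and $y$. Let $t_s$ have an initial state $u$, an optional $?b$ from $u$ to $v$, and a mandatory $!y$ from $v$ to $u$. Obtain $t_i$ by making this $?b$ mandatory and adding a mandatory $?b$-loop at $v$.

**Theorem 3 (Necessity of Strictness).** *Let $i\ \mathbf{mioco}\ s$, where $i$ is strongly must-input-enabled and all its live states are reachable. Suppose that at least one of $i,s$ has no optional inputs. Then $i\parallel t_i\ \mathbf{mioco}\ s\parallel t_s$ if and only if $i$ is strict for $s$.*

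Theorem 2 does not extend to hiding.

**Example 2.** Let $s_1$ have no inputs, and an optional $!h$ from its initial state to a second state with a mandatory $!x$-loop. Let $i_1$ have no transitions, and let $i_2=s_2$ be a mandatory $?h$-loop. The hypotheses of Theorem 2 hold. With $h$ hidden, the composed specification requires $x$ after the empty trace, but the composed implementation has no output.

## 5 Decompositionality

The second main result of [8] uses a quotient $P/\!\!/D$, intended to describe the component that $D$ needs in order to realize $P$.

**Claim D** ([8, Theorem 7]). *Let $i$ and $c_i$ be weakly must-input-enabled, and let all outputs of $i$ be mandatory. If $i/\!\!/c_i\ \mathbf{mioco}\ s/\!\!/c_s$ and $c_i\ \mathbf{mioco}\ c_s$, then $i\ \mathbf{mioco}\ s$.*

We need the quotient only for deterministic $P$ and $D$ with no inputs, the single output $x$, and only mandatory transitions. Input-enabledness is vacuous for such automata. For them, Definitions 13 and 14 of [8] reduce to the following.

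- The quotient has the input $x$ and no outputs.
- Its transitions are mandatory, and $(p,d)\xrightarrow{x}(p',d')$ exactly if $p\xrightarrow{x}p'$ and $d\xrightarrow{x}d'$.
- A pair is deleted exactly if it reaches a pair $(p,d)$ in which $p$ has an $x$-transition and $d$ has none.

**Theorem 4 (Failure of Decompositionality).** *Claim D is false, even if $c_i=c_s$ and all four automata are deterministic and have only mandatory transitions.*

The reason is that an output which $D$ produces and $P$ forbids becomes merely an unspecified input of the quotient.

## 6 Related Work

We discuss compositional conformance testing, interface theories, and later versions of the theory in [8].

Concerning *compositional conformance testing*, van der Bijl, Rensink and Tretmans [3] prove compositionality of **ioco** for input-enabled specifications. They also show that it fails for underspecified ones. Daca et al. [7] restrict a composition by an environment that avoids communication errors. Van Cuyck, van Arragon and Tretmans [6] prove compositionality of **uioco** for mutually accepting specifications. These are the closest works to ours. Definition 6 combines ideas of [6, 7], and Lemma 2 below is a modal version of the projection lemmas of [3, 6]. Our additions are the counterexamples, strictness and its necessity, and the treatment of modalities and pruning in the projection argument. Brandán Briones et al. [4] study composition with one quiescence observation per output channel. Quotients for **ioco** are studied in [2, 12].

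Concerning *interface theories*, pruning goes back to de Alfaro and Henzinger [1], and IR-MIA derive from the model of Bujtor et al. [5]. Lüttgen and Vogler [11] exhibit a compositionality defect in an earlier modal interface theory, and their replacement makes all inputs mandatory. Their result concerns refinement rather than trace-based conformance.

Concerning *later versions*, the errata [10] amend the definitions of quiescence and of the observations. Definition 2 agrees with the amended definitions. We have not had access to the text of the journal article [9], so our refutations refer to the statements in [8].

## 7 Conclusion

The compositionality theorems for parallel composition and the decompositionality theorem of [8] are false as stated. For composition without hiding, adding strictness and safe compatibility restores both conformance clauses, by a projection argument and a monotone formula for observations. We have not repaired the theorems on hiding and decomposition. We also leave open the exact condition on refusals when both implementation and specification have optional inputs.

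## A Proofs

### A.1 Proof of Lemma 1

If $\Phi\in s[\rho]$, then $\Phi\in i[\rho]$ by Clause 2. So if the second alternative fails, $i[\rho]$ contains a may-failure state. Strictness gives $s[\rho]=\{\Phi\}$, and Clause 1 gives $\mathit{Out}_\Diamond(i[\rho])\subseteq\{\varphi\}$.

From any live state, finitely many mandatory $\tau$-steps lead to a state that has an output or is may-quiescent. Since $i[\rho]$ is closed under $\tau$-steps, it contains no live state. ∎

### A.2 Proof of Theorem 1

The first component has the actions $?a$ and $!x$. The second has the single action $!y$.

- $s_1$ has live states $p$ (initial) and $p'$. Both have a mandatory $?a$-loop and an optional $!x$-loop. There is also an optional $?a$ from $p$ to $p'$.
- $i_1$ has one live state, whose only transition refuses $a$.
- $i_2=s_2$ has one live state $q$, with a mandatory $!y$-loop.

All four automata are strongly must-input-enabled, and $i_2\ \mathbf{mioco}\ s_2$ is trivial.

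We check $i_1\ \mathbf{mioco}\ s_1$. Clause 2 holds because $\mathit{Out}_\Box(p)=\mathit{Out}_\Box(p')=\emptyset$. The traces of $i_1$ are $\delta^n$ and $\delta^na\varphi^m$. After $\delta^n$, it shows only $\delta$, and the may-quiescent state $p$ lies in $s_1[\delta^n]$. After $\delta^na\varphi^m$, it shows only $\varphi$, and the may-failure state $p'$ lies in $s_1[\delta^na\varphi^m]$. So Clause 1 holds.

The alphabets are disjoint. Hence there are no new errors, the specifications are compatible, and composition with and without hiding coincide. Now
$$(s_1\parallel s_2)[a]=\{(p,q),(p',q)\},\qquad (i_1\parallel i_2)[a]=\{\Phi\}.$$
For the trace $a$, Clause 2 would require $\{y\}\subseteq\{\varphi\}$. ∎

### A.3 Proof of Theorem 2

We first describe a composition along a safe word.

**Lemma 2 (Projection).** *Let $\sigma$ be safe for $(P_1,P_2)$, and let $P=P_1\parallel P_2$. Then $P_1,P_2$ are compatible, and the following hold.*

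- *(a) The live states of $P[\sigma]$ are exactly the pairs in $P\langle\sigma\rangle$.*
- *(b) For such a pair, an output belongs to its set $\mathit{Out}_\gamma$ iff it belongs to that of one component, and $\delta$ belongs to it iff $\delta$ belongs to those of both components.*
- *(c) If $\sigma$ is a trace of $P$, then $\sigma_k$ is a trace of $P_k$ for both $k$. If $\Phi\in P[\sigma]$, then $\Phi\in P_k[\sigma_k]$ for some $k$.*

*Proof.* A *joint step* is a may-transition between pairs given by Rules 1–3, or a $\delta$-loop at a pair of may-quiescent states. For every $\varphi$-free word $\theta$, the set $P\langle\theta\rangle$ consists of the pairs reached from the initial pair by joint steps spelling $\theta$. Indeed, such a sequence projects to two component paths. Conversely, paths for $\theta_1$ and $\theta_2$ with live endpoints are live throughout. They can be merged along $\theta$, taking common actions and $\delta$ together and all other steps separately.

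Let $N$ be the union of the sets $P\langle\sigma'w\rangle$ in Definition 6. It contains no new error. So an output or $\tau$-transition of the product from $N$ cannot lead to $\Phi$, and its target lies in $N$ again. Hence $N$ contains no illegal pair. In particular, the initial pair is legal.

Deleting unreachable pairs affects no path from the initial state, so we may ignore that part of pruning. The rest of pruning keeps all output and $\tau$-transitions from $N$. It also keeps the $a$-transitions from $P\langle\sigma'\rangle$ whenever $\sigma'a$ is a prefix of $\sigma$, since their targets lie in $N\cup\{\Phi\}$.

At a pair in $N$, every common action that one side may output is matched by a must-transition of the other side. So the pair has a $\gamma$-transition with a given label in $O\cup\{\tau\}$ iff the side controlling that label has one (for $\tau$, either side). This proves the description in (b) throughout $N$. In particular, the $\delta$-loops of $P$ on $N$ are exactly the joint ones. By induction on length, the live paths of $P$ spelling prefixes of $\sigma$ are exactly the sequences of joint steps that do so. This proves (a).

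If $\Phi\in P[\sigma]$, then $\sigma=\sigma'a$, and the last step starts in $P\langle\sigma'\rangle$ by (a) for $\sigma'$. Its source is no mismatch, so the step comes from Rules 1–3. Before being replaced by $\Phi$, its target lay in $P_1[\sigma_1]\times P_2[\sigma_2]$ and had a failed component. Together with (a), this proves (c). ∎

We now prove the theorem. Put $i=i_1\parallel i_2$ and $s=s_1\parallel s_2$.

**Step 1: Every $\varphi$-free trace of $s$ is safe for $(i_1,i_2)$.** Call a $\varphi$-free word $\theta$ *good* if $\theta_k$ is a trace of $s_k$ for both $k$, and no $s\langle\theta w\rangle$ with $w\in O^*$ contains a mismatch. All $\varphi$-free traces of $s$ are good, by safe compatibility and Lemma 2(c).

Let $\theta$ be good and $(r_1,r_2)\in i\langle\theta\rangle$. Suppose that one side, say $r_1$, may output $o$. We show that $\theta o$ is good and that $r_2$ does not refuse $o$.

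Clause 1 gives a state $p_1\in s_1[\theta_1]$ that may output $o$. This suffices if $o\notin I_2$. Otherwise, Lemma 1 gives a live state $p_2\in s_2[\theta_2]$. The pair $(p_1,p_2)$ is no new error, so $s_2[\theta_2o]$ contains a live state. Thus $\theta o$ is good, and strictness forbids $r_2$ to refuse $o$.

By induction on $w\in O^*$, the word $\theta w$ is good whenever $i\langle\theta w\rangle\neq\emptyset$. So in no pair of $i\langle\theta w\rangle$ does one side refuse an output offered by the other. Strongly must-input-enabled automata have no other kind of mismatch. As traces are closed under prefixes, Step 1 follows. Lemma 2 for the empty word shows that $i_1,i_2$ are compatible.

**Step 2: Common traces without $\varphi$.** Let $\sigma$ be such a trace of $i$ and $s$. Lemma 2 applies to both compositions, so $\sigma_k$ is a common trace of $i_k$ and $s_k$. Lemma 1 leaves two cases.

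In the first case, $i_k[\sigma_k]=s_k[\sigma_k]=\{\Phi\}$ for some $k$. Then Lemma 2(a) gives $i[\sigma]=s[\sigma]=\{\Phi\}$, and both clauses hold.

In the second case, all four component sets are nonempty and consist of live states. Lemma 2(a) and (c) give
$$i[\sigma]=i_1[\sigma_1]\times i_2[\sigma_2],\qquad s[\sigma]=s_1[\sigma_1]\times s_2[\sigma_2].$$
For either product $Z_1\times Z_2$, put $U_k=\mathit{Out}_\gamma(Z_k)$. By Lemma 2(b),
$$\mathit{Out}_\gamma(Z_1\times Z_2)\setminus\{\varphi\}=\bigl((U_1\cup U_2)\cap O\bigr)\cup\bigl(U_1\cap U_2\cap\{\delta\}\bigr).$$
The right-hand side is monotone in $U_1$ and $U_2$. So both clauses pass from the components to the compositions, except possibly for $\varphi$.

But $\varphi$ occurs on the left of neither clause. First, $\Phi\notin s[\sigma]$. Second, an optional input transition into a pair uses an optional input transition of some component. So a may-failure pair has a may-failure component, and by Lemma 1 there is none in $i[\sigma]$.

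The two cases also show that $i$ is strict for $s$.

**Step 3: Common traces with $\varphi$.** Write such a trace as $\sigma\varphi\eta$, where $\sigma$ is $\varphi$-free. Then $i[\sigma]$ contains a may-failure state, so $i[\sigma]=s[\sigma]=\{\Phi\}$ by Step 2. Both automata remain in $\Phi$, and both clauses hold.

Finally, if neither implementation refuses an output of the other, their product has no new error. Rules 1–3 then give every pair a must-transition for every input, and no reachable transition is pruned. ∎

### A.4 Proof of Corollary 1

We verify the hypotheses of Theorem 2. Suppose that $\varphi\in\mathit{Out}_\Diamond(i_k[\rho])$ for a common trace $\rho$. As $s_k$ has no optional inputs, Clause 1 gives $\Phi\in s_k[\rho]$. Under Condition 1 this is impossible. Under Condition 2, determinism gives $s_k[\rho]=\{\Phi\}$. So both implementations are strict.

Under Condition 1 there are no mismatches at all.

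Under Condition 2, the only mismatches are new errors, and outputs lead from legal pairs to legal pairs. A legal pair thus loses no output, and it is may-quiescent only if both components are. So a path of $s=s_1\parallel s_2$ with a $\varphi$-free trace $\sigma$ projects to component paths. By determinism, their endpoints are the only elements of $s_1[\sigma_1]$ and $s_2[\sigma_2]$. Hence $s\langle\sigma\rangle$ is empty or consists of one legal pair. Every pair in $s\langle\sigma w\rangle$ with $w\in O^*$ is reached from that set by outputs, and is therefore legal. ∎

### A.5 Proof of Theorem 3

The alphabets of component and context are disjoint, so every $\varphi$-free word is safe and Lemma 2 applies. After a common trace, $t_i$ and $t_s$ are in the same state. Their observations differ only in that $v$ is may-failure in $t_s$. So $t_i\ \mathbf{mioco}\ t_s$, and $t_i$ is strict for $t_s$. The "if" direction follows from Theorem 2.

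Conversely, suppose that $i$ is not strict. Then there is a $\varphi$-free word $\rho$ such that $i[\rho]$ contains a may-failure state and $s[\rho]$ contains a live state $p$.

*Case 1: Some live $r\in i[\rho]$ is may-failure.* Then $i$ has an optional input transition from some $r'$ to $r$, so $s$ has no optional inputs. The pair $(r',u)$ is reachable, and hence $(r,u)\in(i\parallel t_i)[\rho by]$ is may-failure. The set $(s\parallel t_s)[\rho by]$ contains $(p,u)$ and consists of pairs with second component $u$. No optional input enters such a pair. So Clause 1 fails after $\rho by$.

*Case 2: The only may-failure state in $i[\rho]$ is $\Phi$.* Then $\rho=\rho'a$ for an input $a$. The set $(i\parallel t_i)[\rho'ba]$ contains $\Phi$, and none of its pairs has a may-failure component. Thus $(i\parallel t_i)[\rho'ba\varphi]=\{\Phi\}$.

The pair $(p,v)\in(s\parallel t_s)[\rho'ba]$ is may-failure, because an optional $b$ enters it from the reachable pair $(p,u)$. So it also lies in $(s\parallel t_s)[\rho'ba\varphi]$. It has the mandatory output $y$, and Clause 2 fails. ∎

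### A.6 Proof of Theorem 4

Let $i=c_i=c_s$ have one live state with a mandatory $!x$-loop. Let $s$ have a mandatory $!x$ from its initial state to a live state without transitions.

Since the divisors always offer $x$, no pair is deleted from either quotient. The quotient $i/\!\!/c_i$ is a mandatory $?x$-loop, and $s/\!\!/c_s$ is a single mandatory $?x$-transition. Every reachable state of either quotient has $\mathit{Out}_\Diamond=\mathit{Out}_\Box=\{\delta\}$. Hence $i/\!\!/c_i\ \mathbf{mioco}\ s/\!\!/c_s$. The other hypotheses of Claim D are immediate. However,
$$\mathit{Out}_\Diamond(i[x])=\{x\}\not\subseteq\{\delta\}=\mathit{Out}_\Diamond(s[x]),$$
so $i\ \mathbf{mioco}\ s$ fails. ∎
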